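# One Power Step per Sample Without an Eigengap: The Tracking Error for Stationary Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze the adaptive algorithm that applies one power step per sample to the running sample covariance matrix, without forgetting. The data are independent, zero mean, real Gaussian vectors of dimension $N\ge2$ with a fixed but arbitrary positive definite covariance. The error is the mean squared sine between the iterate and the exact principal eigenvector of the sample covariance, averaged over the times $n<k\le2n$. When $n/N$ exceeds an absolute constant, we prove that this error is $O((N/n)^{1/3}\log(n/N))$ for every covariance and every initial vector. For white data it is at least of order $(N/n)^{1/3}$. The proof rests on a sharp bound for the top eigenvalue spacing of a Wishart matrix that is uniform in the population covariance.**

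***Index Terms*—Adaptive estimation, eigenvalue spacing, power method, principal component.**

## I. Introduction

Adaptive principal component analysis (PCA) algorithms that keep a running covariance matrix usually spend a single iteration on it before the next sample arrives [2], [3]. In [1], Kang *et al.* derive a quasi-Newton algorithm whose first stage, when the iterate is kept at unit norm, is one power step per sample. They stress that it needs no prior information about the covariance. Their convergence theorem, however, is local and asymptotic, and it assumes simple population eigenvalues. Later finite-sample analyses of power methods [4]–[6] need a population eigengap that dominates the sampling error. Gap-free analyses of streaming PCA [7], [8] control the weight on eigenvalues well below the largest one, but they do not determine a direction among near ties. These results leave open whether one iteration per sample can replace a full eigendecomposition when nothing is known about the covariance. The difficulty is that, without a gap, the iteration contracts slowly while its target moves quickly. For Wigner matrices, Bordenave *et al.* [9] show that resampling a vanishing fraction of the entries changes the principal eigenvector completely.

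In this paper, we answer the question for the first eigenvector of independent, identically distributed Gaussian data. Once the number of samples $n$ exceeds a constant multiple of the dimension $N$, the worst-case time-averaged error is $(N/n)^{1/3}$, up to constants and a factor $\log(n/N)$. In this range, one step per sample therefore reproduces batch PCA at most times, uniformly in the covariance, exactly when $n/N\to\infty$. Section II studies the top of the sample spectrum. Section III derives the algorithm and proves the upper bound. Section IV proves the lower bound with white data, and Section V concludes the paper.

## II. Landscape of the Sample Spectrum

We make the following assumption throughout.

*Assumption A1):* The samples $x_1,x_2,\ldots\in\mathbb R^N$, $N\ge2$, are independent $\mathcal N(0,R)$ vectors, and $R$ is positive definite.

Let $S_k=\sum_{i\le k}x_ix_i^T$ and $R_k=S_k/k$. At a given time $k\ge N$, let $\lambda_1>\cdots>\lambda_N$ and $\phi_1,\ldots,\phi_N$ be the eigenvalues and orthonormal eigenvectors of $S_k$. Define
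$$t_j=\frac{\lambda_j}{\lambda_1-\lambda_j}\quad(2\le j\le N),\qquad T=k^{1/2}N^{1/6}.$$
Sums involving $t_j$ run over $j\ge2$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The constant $C_0$ is absolute, sufficiently large, and chosen last. We write $a\wedge b=\min(a,b)$, and $\|\cdot\|_r$ is the $L^r$ norm.

The matrix $W=R^{-1/2}S_kR^{-1/2}$ is a white Wishart matrix. By [12], with probability at least $1-2e^{-s^2/2}$,
$$\left|\sqrt{\lambda_i(W)}-\sqrt k\right|\le\sqrt N+s\quad\text{for all } i. \tag{1}$$

The scale of the top spacing is known for large $N$ under regularity conditions on $R$ [10]. For additive Gaussian perturbations, bounds that are uniform in the perturbed matrix are known at the smaller scale of bulk spacings [11]. We need the edge scale uniformly in $R$. We obtain it by integration by parts, as in the loop equations of [15]. The test function is modeled on the classical identity for inverse cubed distances between zeros of Hermite polynomials [14].

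*Theorem 1:* Let A1) hold and $k\ge N$. For every $L\ge T$,

a) $E\sum_jt_j1\{t_j\ge L\}\lesssim T^2/L$;

b) $E\sum_jt_j(1+t_j\wedge L)\lesssim T^2\log(eL/T)$;

c) $E\big[\sum_jt_j(t_j\wedge L)\cdot\sum_l(t_l\wedge L)^2\big]\lesssim T^2L^2$.

In particular, $P(\lambda_1-\lambda_2\le s\lambda_2/T)\lesssim s^2$ for all $s>0$. In addition,

d) if $k\ge C_0N$ and $1\le L\le k^{0.7}$, then $P(\sum_jt_j\wedge L>10^{-5}k)\le2^{-k^{1/4}}$.

*Proof:* By [13, Th. 3.2.18], the ordered variables $\ell_i=\log\lambda_i$ have density
$$f\propto\prod_{i<j}\sinh\frac{\ell_i-\ell_j}2\cdot e^{k\sum_i\ell_i/2}\,\mathcal I(\lambda),\qquad \mathcal I(\lambda)=E_O\,e^{-\frac12\mathrm{tr}\,R^{-1}O\,\mathrm{diag}(\lambda)O^T},$$
where $O$ is a uniformly distributed orthogonal matrix. Put
$$b_i=-2\,\partial\log\mathcal I/\partial\lambda_i=E[\phi_i^TR^{-1}\phi_i\mid\lambda].$$
The function $\log\mathcal I$ is symmetric and convex, so $b_1\le b_j$. Since $S_k\succeq\lambda_i\phi_i\phi_i^T$, we also have $\lambda_ib_i\le E[\|W\|\mid\lambda]$.

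Let $\partial_i=\partial/\partial\ell_i$ and $\nu_j=t_j(1+t_j)$. Then $\partial_jt_j=-\partial_1t_j=\nu_j$, and
$$\partial_1\log f=\sum_jt_j+\tfrac12(k+N-1-\lambda_1b_1),$$
$$(\partial_j-\partial_1)\log f=-(1+2t_j)+\sum_{l\ne1,j}\frac{\nu_l}{t_j-t_l}+\tfrac12(\lambda_1b_1-\lambda_jb_j).$$
These functions are integrable, and $f$ vanishes when two eigenvalues meet. Hence $E[\mathrm{div}\,\xi+\xi\cdot\nabla\log f]=0$ for every bounded Lipschitz vector field $\xi$.

The choice $\xi=\partial_1$, together with (1), gives $E\sum_jt_j\lesssim\sqrt{kN}$. Next let $X=\sum_jt_jL/(L+t_j)$ and $\xi=X^q\partial_1$, where $1\le q\le k$. Since $X\le\sum_jt_j$ and $|\partial_1X|\le LX$, we obtain
$$EX^{q+1}\le E\big[X^q\big(\tfrac12(\|W\|-k)_++qL\big)\big].$$
Hölder's inequality and (1) give $\|X\|_{q+1}\le C\sqrt{k(N+q)}+qL$. Markov's inequality with $q=\lceil k^{1/4}\rceil$ proves d).

Now take $\xi=\sum_j\psi_j(\partial_j-\partial_1)$ with $\psi_j=\nu_j\chi(t_j)$. After symmetrizing the double sum, we get
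$$E\Big\{\sum_j\big[(1+2t_j)\psi_j+2\nu_j^2\chi'(t_j)\big]+\sum_{j<l}\nu_j\nu_l\frac{\chi(t_j)-\chi(t_l)}{t_j-t_l}+\tfrac12\sum_j\psi_j(\lambda_1b_1-\lambda_jb_j)\Big\}=0. \tag{2}$$
We use $\chi(t)=(1+t/L_1)^{-1}(1+t/L_2)^{-1}$ with $T\le L_1\le L_2$. Because $b_1\le b_j$, the last sum is at most $\lambda_1b_1\sum_jt_j\chi(t_j)$. Its mean is therefore at most
$$6k\,E\sum_jt_j+NL_1E(\|W\|-6k)_+\lesssim T^2L_1. \tag{3}$$

First let $L_1=L_2=L$, and put $\Psi_0=\sum_j\psi_j$ and $\Psi_1=\sum_jt_j\psi_j$. The $(j,l)$ term in (2) equals $-\psi_j\psi_l(2/L+(t_j+t_l)/L^2)$. Thus
$$E\Big[\frac{\Psi_0^2}L+\frac{\Psi_0\Psi_1}{L^2}+\sum_j\psi_j\kappa_j\Big]\le CT^2L,\qquad\kappa_j=\frac{3\nu_j}{L+t_j}-1-2t_j. \tag{4}$$
The inequality $\nu_j/(L+t_j)\ge1+t_j-L$ gives $\kappa_j\ge t_j-3L$. At $L=T$ it follows that
$$E\Psi_0^2/T+E\Psi_1\le3TE\Psi_0+CT^3.$$
Hence $E\Psi_0\lesssim T^2$ and $E\Psi_1\lesssim T^3$. Adding these bounds,
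$$E\sum_j\frac{\nu_jT}{T+t_j}=E[\Psi_0+\Psi_1/T]\lesssim T^2, \tag{5}$$
which proves b) at $L=T$.

Next let $L_1=T$ and $L_2=L$. The sum over pairs in (2) is negative, so (3) gives
$$E\sum_j\psi_j\Big[\frac{2\nu_j}{L+t_j}-2T\Big]\le CT^3.$$
By (5), $E\sum_j\psi_j\lesssim T^2$. Also, $\psi_j\nu_j/(L+t_j)\ge TLt_j/8$ when $t_j\ge L$. This proves a).

Integrating a) over the threshold from $T$ to $L$ and using (5) gives b). The same integration with a linear weight gives $E\sum_jt_j(1+t_j\wedge L)^2\lesssim T^2L$. Finally, in (4),
$$\psi_j\kappa_j\ge-\nu_j(1+2t_j)1\{t_j\le3L\}\ge-Ct_j(1+t_j\wedge L)^2.$$
Thus $E[\Psi_0(\Psi_0+\Psi_1/L)]\lesssim T^2L^2$, which implies c). ■

White data show that both the scale $T$ and the exponent of $s$ in Theorem 1 are sharp.

*Theorem 2:* Let A1) hold with $R=I$, and let $k\ge C_0N$. The density of $\log(\lambda_1/\lambda_2)$ at $s$ is at least $cT^2s$ for $0<s\le c/T$.

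*Proof:* Let $1\le T'\le T/2$. Let $\omega$ equal one on $[0,T']$, vanish on $[2T',\infty)$, and be linear in between. Repeat the derivation of (2) with $\chi=1$, $b_i=1$, and $\xi=\omega(t_2)\sum_j\nu_j(\partial_j-\partial_1)$. The sum over pairs vanishes, and (5) gives
$$\tfrac12E\Big[\omega(t_2)\lambda_1\sum_jt_j\Big]\le E\Big[|\omega'(t_2)|\nu_2\Big(\nu_2+\sum_j\nu_j\Big)\Big]\lesssim T'T^2.$$
By (1), with probability at least $0.9$ we have $\lambda_1\ge k/2$ and $t_j\ge c\sqrt{k/N}$ for all $j$. On this event $\lambda_1\sum_jt_j\ge cT^3$. Hence $P(t_2\le T')\le0.1+CT'/T$. Combining this with Theorem 1a), we see that $\log(\lambda_1/\lambda_2)$ lies in an interval $[c/T,C/T]$ with probability at least $1/2$.

Write $\ell_1,\ell_2=m\pm s/2$. As a function of $s$, the ratio $f/\sinh(s/2)$ is proportional to
$$e^{-e^m\cosh(s/2)}\prod_{l\ge3}\big[\cosh(m-\ell_l)-\cosh(s/2)\big]_+,$$
which is nonincreasing. The marginal density of $s$ divided by $\sinh(s/2)$ is therefore nonincreasing. By the preceding paragraph, its value at $c/T$ is at least a constant times $T^2$. ■

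## III. Algorithm Derivation and Analysis

For the first eigenvector, the recursion [1, (9)–(11)] is
$$w\leftarrow\frac{|w|^2}{\tau}\big[2\mu(|w|^2-1)I+R_k\big]w,\qquad\tau=\mu(|w|^2-1)(3|w|^2-1)+w^TR_kw.$$
If the iterate is rescaled to unit norm after each step, the penalty coefficient $\mu$ drops out. This leaves
$$w_k=\frac{R_kw_{k-1}}{|R_kw_{k-1}|},\qquad\tau_k=w_{k-1}^TR_kw_{k-1}, \tag{6}$$
which is the form we analyze. It is defined with probability one for every fixed unit vector $w_0$. Let $u_k$ be the principal unit eigenvector of $R_k$, and put
$$e_k=1-(w_k^Tu_k)^2.$$

*Theorem 3:* Let A1) hold and $n\ge C_0N$. For every $R$ and every $w_0$, algorithm (6) satisfies

a) $\displaystyle\frac1n\sum_{k=n+1}^{2n}Ee_k\le C\Big(\frac Nn\Big)^{1/3}\log\frac nN$;

b) $\displaystyle\frac1n\sum_{k=n+1}^{2n}E\Big[1-\frac{\tau_k}{\lambda_1(R_k)}\Big]\le C\,\frac{N^{1/3}}n\log\frac nN$.

We prove this by running the iteration backward in time. The two directions have the same total growth up to boundary terms, and the backward transitions do not depend on $R$. Indeed, let $\mathcal G_k=\sigma(S_k,\ldots,S_{2n})$. Given $\mathcal G_k$, the matrix $S_k^{-1/2}[x_1\cdots x_k]$ is uniformly distributed among matrices with orthonormal rows.

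Let $\eta=Kn^{-2/3}$, where $K\ge1$ is an absolute constant fixed in the Appendix. For a unit vector $y$, define
$$A(S)=\eta\Big((1+\eta)I-\frac S{\lambda_1(S)}\Big)^{-1},\qquad F(S,y)=y^TA(S)^3y,\qquad d_k(y)=-\log\frac{|S_ky|^2}{\lambda_1(S_k)^2}.$$
Then $(\eta/2)^3\le F\le1$. The quantity $d_k(y)\ge0$ is the growth lost by using $y$ in place of $u_k$. Resolvent potentials for rank-one updates are used in [16] and [17] to control extreme eigenvalues. Here we attach one to the iterate.

Put $\Delta_j=1-\lambda_j/\lambda_1$ and
$$B_k=n^{-2}\sum_{j\ge2}\frac{t_j}{\eta+\Delta_j}.$$
Call $S_k$ *good* if $\sum_{j\ge1}(1-\Delta_j)/(\eta+\Delta_j)\le10^{-4}k$. Since $1/\Delta_j=1+t_j$, Theorem 1 with $L=1/\eta$ gives, for $n<k\le2n$,
$$EB_k\lesssim\frac{N^{1/3}}n\log\frac nN,\qquad P(S_k\text{ is not good})\lesssim n^{-10}. \tag{7}$$

The next two lemmas hold under the assumptions of Theorem 3 and are proved in the Appendix.

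*Lemma 1:* Let $n<k\le2n$. Let $y$ be a $\mathcal G_k$-measurable unit vector with $F(S_k,y)\ge n^{-1/4}$, and let $y^+=S_ky/|S_ky|$. If $S_k$ is good, then
$$E[\log F(S_{k-1},y^+)\mid\mathcal G_k]-\log F(S_k,y)\ge c\,d_k(y)-CB_k-Cn^{-10}.$$

*Lemma 2:* Let $n\le k<2n$. Let $y$ be a $\mathcal G_{k+1}$-measurable unit vector with $y^TS_{k+1}y\ge\lambda_1(S_{k+1})/n$. Then
$$E\big(-\log(y^Tw_k)^2-C\log n\big)_+\le n^{-10}.$$

*Proof of Theorem 3:* Set $y_{2n}=u_{2n}$. For $k=2n,\ldots,n+1$, let $\hat y_{k-1}=S_ky_k/|S_ky_k|$. If $F(S_{k-1},\hat y_{k-1})\ge n^{-1/4}$, set $y_{k-1}=\hat y_{k-1}$. Otherwise *reset* $y_{k-1}=u_{k-1}$. Let $r$ be the number of resets.

Each $y_k$ has weight at least $n^{-1/4}-8\eta^3\ge n^{-1/4}/2$ on eigenvalues that are at least $\lambda_1/2$. Hence $d_k(y_k)\lesssim\log n$. A power step does not decrease the Rayleigh quotient, so Lemma 2 applies to every $\hat y_k$.

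Each reset raises $\log F$ by at least $\frac14\log n$. The potential $\log F$ starts at zero and is never positive. By (7), the times at which $S_k$ is not good contribute $O(1)$ in total. Summing Lemma 1 therefore gives
$$\sum_{k=n+1}^{2n}Ed_k(y_k)+(\log n)Er\lesssim N^{1/3}\log\frac nN. \tag{8}$$

Since $S_k$ is symmetric,
$$d_k(w_{k-1})-d_k(y_k)=\log(y_k^Tw_k)^2-\log(\hat y_{k-1}^Tw_{k-1})^2.$$
The right side telescopes except at resets. Its sum is at most the sum of $-\log(\hat y_k^Tw_k)^2$ over the reset times and $k=n$. By Lemma 2, this has mean at most $C(1+Er)\log n$. Using (8) and $\log n\lesssim N^{1/3}\log(n/N)$, we obtain
$$\sum_{k=n+1}^{2n}Ed_k(w_{k-1})\lesssim N^{1/3}\log\frac nN. \tag{9}$$

Let $p_j=(\phi_j^Tw_{k-1})^2$ in the eigenbasis of $S_k$. A power step does not decrease $p_1$, so
$$d_k(w_{k-1})\ge\sum_jp_j\Delta_j=1-\frac{\tau_k}{\lambda_1(R_k)}\ge\Delta_2e_k.$$
This and (9) prove b). They also prove a), because
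$$Ee_k\le n^{2/3}Ed_k(w_{k-1})+P(\Delta_2<n^{-2/3}),$$
and the last probability is at most $C(N/n)^{1/3}$ by Theorem 1. ■

## IV. White Data

We now show that the exponent $1/3$ cannot be improved.

*Theorem 4:* Let A1) hold with $R=I$, and let $n\ge C_0N$. For every $w_0$, algorithm (6) satisfies
$$\frac1n\sum_{k=n+1}^{2n}Ee_k\ge c\Big(\frac Nn\Big)^{1/3}.$$

Let $\beta=n^{1/3}$ and $\beta'=\beta/\Gamma$, where $\Gamma\ge8$ is chosen below. The constants $c,C$ in this section do not depend on $\Gamma$, although $C_0$ does. Write $D_j=\lambda_1-\lambda_j$, and define
$$G_\sigma(S)=\sigma\big((\lambda_1(S)+\sigma)I-S\big)^{-1},\qquad H(S)=G_\beta(S)-G_{\beta'}(S).$$
The eigenvalues of $H(S)$ are $h(D_j)$, where
$$h(D)=\frac{(\beta-\beta')D}{(\beta+D)(\beta'+D)},\qquad0\le h\le1,\quad h(0)=0,\quad Dh(D)\le\beta.$$
We also need
$$U=\sum_{l\ge2}\frac{\beta^2}{D_l(\beta+D_l)},\qquad V=\sum_{l\ge2}\frac{\beta^2}{(\beta+D_l)^2},\qquad Y=UV+\sum_{l\ge2:\,D_l\le\beta}\frac\beta{D_l}.$$
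Call $S_k$ *regular* if its spectrum lies in $[k/2,2k]$ and $\sum_{l\ge1}(\beta'+D_l)^{-1}\le1/80$.

*Lemma 3:* Under the assumptions of Theorem 4, let $n<k<2n$ and let $S_k$ be regular. With all spectral quantities taken at time $k$, put $J=D_2^{-2}1\{\beta'\le D_2\le\beta\}$. Then
$$E[\phi_1^TH(S_{k+1})\phi_1\mid S_k]\ge cJ,$$
$$E[\phi_j^TH(S_{k+1})\phi_j\mid S_k]\ge h(D_j)-C(\Gamma^4+Y)\beta^{-2}\qquad(j\ge2).$$

*Proof:* See the Appendix. ■

*Proof of Theorem 4:* By (1) and Theorem 1d) with $L=k/\beta'$, the matrix $S_k$ is regular except with probability $O(n^{-10})$. For a regular matrix, $k/(2D_l)\le t_l\le2k/D_l$. Parts a) and c) of Theorem 1 with $L=k/(2\beta)$ give
$$\beta^{-2}E[Y;\text{regular}]\lesssim N^{1/3}/n.$$
Theorem 2 gives
$$E[J;\text{regular}]\ge c\int_{2\beta'/k}^{\beta/(2k)}\frac{T^2s}{(2ks)^2}\,ds-Cn^{-10}\ge c\,\frac{N^{1/3}}n\log\frac\Gamma4.$$

Put $H_k=w_k^TH(S_k)w_k$. The new sample is independent of the past, and its coordinates in the eigenbasis of $S_k$ have independent symmetric signs. Thus the conditional mean of $H(S_{k+1})$ is diagonal in this basis. Since $J\le\Gamma^2\beta^{-2}$, Lemma 3 gives, for regular $S_k$,
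$$E[w_k^TH(S_{k+1})w_k\mid x_1,\ldots,x_k]\ge H_k+cJ-C\beta^{-2}Y-C\Gamma^4\beta^{-2}e_k.$$

Next let $p_j$ and $p_j^+$ be the squared coordinates of $w_k$ and $w_{k+1}$ in the eigenbasis of $S_{k+1}$. If this matrix is regular, then
$$p_j-p_j^+\le p_j^+\big((\lambda_1/\lambda_j)^2-1\big)\lesssim p_j^+D_j/n.$$
Because $Dh(D)\le\beta$ and $\beta/n=\beta^{-2}$, the power step lowers the quadratic form by at most $C\beta^{-2}e_{k+1}$. Therefore
$$EH_{k+1}-EH_k\ge\Big(c\log\frac\Gamma4-C\Big)\frac{N^{1/3}}n-C\Gamma^4\beta^{-2}E(e_k+e_{k+1}).$$
Choose $\Gamma$ so that the first bracket is at least $4$, and sum over $n<k<2n$. Since $0\le H_k\le1$, we obtain $\sum_{k=n+1}^{2n}Ee_k\ge c\beta^2N^{1/3}$. ■

## V. Conclusion

For independent, identically distributed Gaussian data and $n\ge C_0N$, Theorems 3 and 4 give
$$c\Big(\frac Nn\Big)^{1/3}\le\sup_{R\succ0}\ \frac1n\sum_{k=n+1}^{2n}Ee_k\le C\Big(\frac Nn\Big)^{1/3}\log\frac nN.$$
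The ratio $n/N$ may grow arbitrarily slowly, and no factor $\log N$ is needed. For any unit vector $v$, we have $|(v^Tw_k)^2-(v^Tu_k)^2|\le\sqrt{e_k}$. Thus, when $n/N\to\infty$, algorithm (6) inherits the time-averaged accuracy of batch PCA, even for a signal at the threshold where batch PCA starts to detect it. Our results concern time averages, the first eigenvector, and the unit-norm recursion without forgetting. We do not know whether the factor $\log(n/N)$ is necessary.

## Appendix

### A. Proof of Lemma 1

Condition on $\mathcal G_k$, and scale $S=S_k$ so that $\lambda_1=1$. In its eigenbasis, $S'=S_{k-1}=S-zz^T$, where
$$z_j=\sqrt{\lambda_j}\,g_j/\rho,\qquad\rho^2=g_1^2+\cdots+g_k^2,$$
and the $g_i$ are independent standard normal variables. Put $\epsilon=1/(n\eta)$, so that $\epsilon\le n^{-1/3}$ and $\epsilon^2=\eta/K^3$.

The eigenvalues of $A=A(S)$ are $a_j=\eta/(\eta+\Delta_j)$. For a unit vector $y$ with coordinates $y_j$ and $F=F(S,y)\ge n^{-1/4}$, define
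$$p_j=y_j^2,\qquad q_j=\frac{p_ja_j^3}F,\qquad\theta=\sum_jq_ja_j^3,\qquad M=\sum_{j\ge2}\frac{q_j\lambda_j}{a_j}.$$
Jensen's inequality gives
$$M\le\sum_jq_j/a_j\le F^{-1/3}\le n^{1/12}. \tag{10}$$
Steps 1–3 prove that
$$E\log\frac{F(S',y)}F\ge\epsilon^2\big[(c_1-C_1\theta)M-C_1(1-q_1)\big]-CB_k-Cn^{-10}, \tag{11}$$
where $c_1$ and $C_1$ do not depend on $K$. Step 4 adds the power step.

*Step 1: Diagonal entries.* Let $\delta=1-\lambda_1(S')$, so that $0<\delta\le z_1^2$. The event $\mathcal A=\{z_1^2\le\eta/4\}$ fails with probability at most $Ce^{-c/\epsilon}$. We work on $\mathcal A$ and write $E'$ for expectation restricted to it.

Put $\tilde A=\eta((1+\eta)I-S/(1-\delta))^{-1}$. Its eigenvalues satisfy $a_j\le\tilde a_j\le3a_j/2$ and $\tilde a_j-a_j\lesssim a_j\delta/\eta$. By the matrix inversion lemma,
$$A':=A(S')=\tilde A-vv^T,\qquad v=\frac{\tilde Az}{\sqrt{\eta(1-\delta)+z^T\tilde Az}}.$$
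In particular, $|v|^2\le3/2$ and $v_j^2\lesssim a_j^2z_j^2/\eta$.

Let $\lambda_*=(1+\eta)(1-\delta)$. Then $(\eta+\Delta_l)/2\le\lambda_*-\lambda_l\le\eta+\Delta_l$. The Schur complement formula and convexity give
$$A'_{jj}=\frac\eta{\eta+\Delta_j+\frac{s_j-\lambda_j\delta}{1-\delta}}\ge a_j-a_j^2\frac{s_j-\lambda_j\delta}{\eta(1-\delta)},\qquad s_j=\frac{z_j^2}{1+\sum_{l\ne j}z_l^2/(\lambda_*-\lambda_l)}. \tag{12}$$

The secular equation is $z_1^2/\delta=1+\sum_{l\ge2}z_l^2/(\Delta_l-\delta)$, with $\delta<\Delta_2$. Subtracting the expression for $z_1^2/s_1$ gives
$$0\le s_1-\delta\le2\sum_{l\ge2}a_l\frac{\delta z_l^2}{\Delta_l-\delta}.$$
If $\Delta_l\ge2\delta$, the fraction is at most $2z_1^2z_l^2/\Delta_l$. Otherwise $\lambda_l\ge1/2$, and the secular equation bounds the fraction by $z_1^2\le2z_1^4/\Delta_l$. Hence $E'(s_1-\delta)\lesssim\eta B_k$.

For $j\ge2$, put
$$Q=\rho^2-g_1^2-g_j^2+\sum_{l\ne1,j}\frac{\lambda_lg_l^2}{\eta+\Delta_l}.$$
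This variable is independent of $(g_1,g_j)$ and is at least a chi-square variable with $k-2$ degrees of freedom. We have $s_j\le\lambda_jg_j^2/Q$ and $s_1=g_1^2/(Q+Q')$, where
$$0\le Q'\lesssim\frac{g_1^2+g_j^2}\eta+\eta\sum_{l\ge2}\frac{\lambda_lg_l^2}{(\eta+\Delta_l)^2}.$$
Since $E(g_j^2-g_1^2)/Q=0$, it follows that $E'(s_j-\lambda_js_1)\le C\eta(\epsilon^2+B_k)$. The factor $1/(1-\delta)$ in (12) adds at most $2E'\delta s_j\lesssim n^{-2}$. We conclude that
$$E'(1-A'_{11})\lesssim B_k,\qquad E'(A'_{jj}-a_j)\ge-Ca_j^2(\epsilon^2+B_k)\quad(j\ge2). \tag{13}$$

*Step 2: The mean.* For $s,a\in[0,1]$,
$$s^3\ge a^3+3a^2(s-a)+s^2(s-a)^2.$$
We apply this to the matrix $0\preceq A'\preceq I$ with $a=a_j$. For $j\ge2$, the $(j,j)$ entry of the last term is at least
$$\big[A'(A'-a_jI)\big]_{1j}^2=v_1^2v_j^2(\tilde a_1+\tilde a_j-a_j-|v|^2)^2. \tag{14}$$
Since $S$ is good, $z^TAz\le\eta/100$ with probability at least $0.99$. On this event, $\mathcal A$ holds, $|v|^2\le1/2$, and $v_l^2\ge a_l^2z_l^2/(2\eta)$ for all $l$. Also, $P(g_1^2\ge1,\ g_j^2\ge1,\ \rho^2\le2k)\ge0.09$. Thus (14) has restricted mean at least $c\epsilon^2\lambda_ja_j^2$.

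The off-diagonal entries of $(A')^3$ have restricted mean zero by sign symmetry. With $\zeta=F(S',y)/F-1$, (13) now gives
$$E'\zeta\ge c\epsilon^2M-C\epsilon^2(1-q_1)-CB_k. \tag{15}$$

*Step 3: Fluctuations.* Let $\gamma_m=\sum_{j\ge2}y_j\tilde a_j^{m-1}v_j$. Given all $|g_i|$, this is a sum with independent symmetric signs. For each fixed $r\ge2$, Khintchine's and Minkowski's inequalities give
$$\|\gamma_m1_{\mathcal A}\|_r^2\le C_r\epsilon\sum_{j\ge2}p_j\lambda_ja_j^{2m}.$$
The sum is at most $FM$ for $m=1,2,3$. It is also at most $F(1-q_1)$ for $m=2$, and at most $F\theta$ for $m=3$. We have
$$(A')^3=\tilde A^3-\big(\tilde A^2vv^T+\tilde Avv^T\tilde A+vv^T\tilde A^2\big)+|v|^2\big(\tilde Avv^T+vv^T\tilde A\big)+\big(v^T\tilde Av-|v|^4\big)vv^T.$$
We use this for every entry except $(1,1)$, which lies between $1-3(1-A'_{11})$ and $1$. It follows that
$$F|\zeta|\lesssim p_1(1-A'_{11})+|y_1v_1|\sum_{m=1}^3|\gamma_m|+\frac\delta\eta F(1-q_1)+|\gamma_1\gamma_3|+\gamma_2^2+|v|^2\gamma_1^2.$$
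Here $p_1\le F\theta$ and $1-A'_{11}\lesssim z_1^2/\eta$. Moreover,
$$\big\||v|^21_{\mathcal A}\big\|_2\lesssim\epsilon\sum_l\lambda_la_l^2\le\epsilon+B_k/\epsilon.$$
Using (13), $|v|^2\le3/2$, and Hölder's inequality, we get
$$E'\zeta^2\lesssim B_k+\epsilon^2\theta M+\epsilon^2(1-q_1)+\epsilon^3M^2+\epsilon M^2B_k,\qquad\|\zeta1_{\mathcal A}\|_r\le C_r\epsilon(1+M).$$
By (10), $\epsilon M\le n^{-1/4}$ and $\epsilon M^2\le1$. The last two terms in the bound on $E'\zeta^2$ are thus absorbed by (15).

Taking $r=48$ shows that $P(\mathcal A\cap\{\zeta<-1/2\})\lesssim n^{-12}$. On this event and on $\mathcal A^c$, use $\log(1+\zeta)\ge-C\log n$. Elsewhere use $\log(1+\zeta)\ge\zeta-\zeta^2$. This proves (11).

*Step 4: The power step.* Put
$$d=d_k(y)=-\log\sum_jp_j\lambda_j^2,\qquad\tilde d=-\log\sum_jq_j\lambda_j^2.$$
Then $\log F(S,y^+)-\log F=d-\tilde d$. This is nonnegative because $q_j/p_j$ increases with $\lambda_j$. Hence (11) applies to $y^+$, whose quantities we mark by $+$.

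By (10), $\sum_jq_j\Delta_j\le\eta n^{1/12}\le1/4$. Consequently,
$$q_j\lambda_j^2\le q_j^+\le2q_j,\qquad\theta^+\le2\theta,\qquad\tilde d\le4\sum_jq_j\Delta_j.$$
Let $\theta_0=c_1/(256C_1)$, and choose $K_1\ge\max(1,64C_1/c_1)$ with $(2/K_1)^3\le\theta_0/4$. Put
$$m=\sum_{j:\,\Delta_j\ge K_1\eta}q_j\Delta_j.$$
If some $j\ge2$ is omitted from this sum, then $\Delta_2<K_1\eta$ and $B_k\ge c\epsilon^2$. The omitted indices therefore contribute at most $CB_k$ to $\tilde d$ and to the loss terms in (11). From here on, constants may depend on $K$ unless stated otherwise. In particular, $\tilde d\le4m+CB_k$.

The retained indices contribute at most $4m/\eta$ to $M^+$ and at most $2m/(K_1\eta)$ to $1-q_1^+$. In the other direction,
$$\sum_{\lambda_j<1/2}q_j\le8\eta^3n^{1/4}\sum_{\lambda_j<1/2}p_j\le d/n,$$
so that $M^+\ge(m-d/n)/(8\eta)$. The left side of Lemma 1 is thus at least
$$d-\tilde d+K^{-3}\Big(\frac{3c_1}{32}-8C_1\theta\Big)m-\frac{Cd}n-CB_k-Cn^{-10}. \tag{16}$$
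If $\theta\le\theta_0$, the bracket is at least $c_1/16$.

Suppose instead that $\theta>\theta_0$. The indices with $a_j^3\ge\theta_0/2$ then have $q$-mass at least $\theta_0/2$. For $s\ge K_1\eta/2$, the weights $a_j^{-3}$ on $\{\Delta_j>s\}$ are at least twice the weights on those indices. Since $p_j\propto q_ja_j^{-3}$ and these weights increase with $\Delta_j$,
$$p(\Delta>s)\ge(1+\theta_0/4)\,q(\Delta>s).$$
For all other $s$, we still have $p(\Delta>s)\ge q(\Delta>s)$. Hence
$$d-\tilde d\ge\sum_j(q_j-p_j)\lambda_j^2=\int_0^12(1-s)\big[p(\Delta>s)-q(\Delta>s)\big]ds\ge\frac{\theta_0m}{16},$$
where we used $\int_{\Delta/2}^\Delta2(1-s)\,ds\ge\Delta/4$.

The constants $C_1$ and $\theta_0$ do not depend on $K$, so we can fix $K$ with $8C_1K^{-3}\le\theta_0/64$. In both cases, the first three terms of (16) add up to at least $(d-\tilde d)/2+cm$. Together with $\tilde d\le4m+CB_k$, this proves the lemma. ■

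### B. Proof of Lemma 2

Let $X=[x_{k-1}\ x_k]$, $v=w_{k-2}$, and $z=S_ky$. Define
$$Z_1=\frac{(z^TS_{k-1}v)^2}{|X^Tz|^2|X^Tv|^2},\quad Z_2=\frac{|X^Tz|^2}{z^TS_kz},\quad Z_3=\frac{|X^Tv|^2}{v^TS_kv},\quad Z_4=1-x_{k+1}^TS_{k+1}^{-1}x_{k+1}.$$
We have
$$|S_kS_{k-1}v|^2\le\lambda_1(S_k)^3\,v^TS_kv,\qquad z^TS_kz\ge(y^TS_ky)^3,\qquad S_k\succeq Z_4S_{k+1}.$$
It follows that $(y^Tw_k)^2\ge Z_1Z_2Z_3(Z_4/n)^3$. We bound the lower tail of each factor for $0<s<1$.

1. Rotating the two columns of $X$ by a uniform angle $\vartheta$ preserves the law of the data and leaves $v$ and $z$ unchanged. It turns $z^TS_{k-1}v$ into a constant plus $\frac12|X^Tz||X^Tv|\cos(2\vartheta-\vartheta_0)$. Hence $P(Z_1\le s)\lesssim s^{1/4}$.
2. Given $\mathcal G_k$, the variable $Z_2$ is the sum of two squared coordinates of a uniform unit vector in $\mathbb R^k$. Hence $P(Z_2\le s)\lesssim ns$.
3. Given the first $k-2$ samples, $|X^Tv|^2/(v^TRv)$ is chi-square with two degrees of freedom. By (1), $E[v^TS_{k-2}v/(v^TRv)]\lesssim n$. Hence $P(Z_3\le s)\lesssim ns$.
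4. The variable $Z_4$ has the beta distribution with parameters $(k+1-N)/2$ and $N/2$. Hence $EZ_4^{-1}\le2$ and $P(Z_4\le s)\le2s$.

A union bound gives $P((y^Tw_k)^2\le s)\le Cn^2s^c$. Integrating this tail proves the lemma. ■

### C. Proof of Lemma 3

Condition on $S_k$, and let $g_1,\ldots,g_N$ be the coordinates of $x_{k+1}$ in its eigenbasis. They are independent standard normal variables. By regularity and Bernstein's inequality, the event
$$\mathcal A=\Big\{\sum_l\frac{g_l^2}{\beta'+D_l}\le\frac1{40}\Big\}$$
fails with probability at most $e^{-c\beta'}$. As before, we work on $\mathcal A$ and write $E'$ for the restricted expectation.

Let $\delta=\lambda_1(S_{k+1})-\lambda_1(S_k)$. The secular equation is $\sum_lg_l^2/(D_l+\delta)=1$. It implies $\delta\le\beta'/10$. The terms with $D_l>\beta$ add up to at most $1/20$, so it also implies
$$\delta\le2\sum_{l:\,D_l\le\beta}g_l^2. \tag{17}$$
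This sum has at most $1+4V$ terms.

For $\sigma\in\{\beta',\beta\}$,
$$\phi_j^TG_\sigma(S_{k+1})\phi_j=\frac\sigma{\sigma+D_j+\delta-s_j},\qquad s_j=\frac{g_j^2}{1-\sum_{l\ne j}g_l^2/(\sigma+\delta+D_l)}, \tag{18}$$
where $s_j$ depends on $\sigma$ and $s_1\le\delta$.

Fix $j\ge2$. Replace the denominators of $s_1$ and $s_j$ by
$$\max\Big(\tfrac12,\ 1-\sum_{l\ne1,j}\frac{g_l^2}{\sigma+D_l}\Big),$$
which is independent of $(g_1,g_j)$. The resulting difference has mean zero. On $\mathcal A$, the error made is at most $C(g_1^2+g_j^2)(g_1^2+g_j^2+\delta)/\sigma$. By (17),
$$|E'(s_j-s_1)|\lesssim(1+V)/\sigma. \tag{19}$$
For $\sigma=\beta$, the secular equation and (17) give
$$E'(\delta-s_1)\le2E'\Big[\delta\sum_{l\ge2}\frac{\beta g_l^2}{D_l(\beta+D_l)}\Big]\lesssim\frac{(1+V)U}\beta. \tag{20}$$

For $\sigma=\beta$, bound (18) from below using $(1+a)^{-1}\ge1-a$. For $\sigma=\beta'$, bound it from above by replacing $\delta$ with $s_1$ and using $(1+a)^{-1}\le1-a+2a^2$. The latter applies because $(s_1-s_j)/(\beta'+D_j)\ge-1/2$ on $\mathcal A$. By (19) and (20),
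$$E\,\phi_j^TH(S_{k+1})\phi_j\ge h(D_j)-C(1+V)(U+\Gamma^2)\beta^{-2}.$$
Now $V\le U\le2V+\sum_{l\ge2:\,D_l\le\beta}\beta/D_l$. Hence $(1+V)(U+\Gamma^2)\lesssim\Gamma^4+Y$, which proves the second assertion.

For the first assertion, we may assume $\beta'\le D_2\le\beta$, since $H\succeq0$. Let $G=G_\sigma(S_{k+1})$ with $\sigma=D_2$. Comparing eigenvalues gives
$$H(S_{k+1})\succeq\tfrac12(G-G^2)\succeq\tfrac12(G-G^2)^2.$$
By the matrix inversion lemma, $G=\mathrm{diag}(\tilde a_l)+vv^T$, where $\tilde a_l=\sigma/(\sigma+\delta+D_l)$ and $v_l^2\ge\tilde a_l^2g_l^2/\sigma$. On $\mathcal A$ we have $\tilde a_1\ge1/1.1$ and $\tilde a_2\ge1/2.1$. Therefore
$$\phi_1^TH(S_{k+1})\phi_1\ge\tfrac12(G-G^2)_{12}^2=\tfrac12v_1^2v_2^2\big(\tilde a_1+\tilde a_2+|v|^2-1\big)^2\ge\frac{c\,g_1^2g_2^2}{D_2^2}.$$
Taking the restricted expectation completes the proof. ■
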